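# A Short Proof That Strengthening the Linear Approximation to Wasserstein Joint Chance Constraints Adds No Conservativeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power system scheduling and other reliability-driven problems require many uncertain constraints to hold at once. Wasserstein distributionally robust joint chance constraints model this requirement, but are expensive to solve. For right-hand-side uncertainty, Zhou, Xia, Yang, and Morstyn introduced the Strengthened and Faster Linear Approximation (SFLA), which replaces most constraints of an earlier linear approximation (LA) with quantile inequalities. Their main theorem states that this replacement loses no feasible decision. Its proof passes through conditional value-at-risk (CVaR) and an explicit primal-dual optimal pair. This note proves the theorem in two short paragraphs, directly from the constraints. When the threshold variable of LA is as small as possible, few slack variables are positive, and the quantile inequalities follow by the pigeonhole principle. The proof covers every hyperparameter vector and allows ties in the data.

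*Key words:* Wasserstein distributionally robust joint chance constraints, linear approximation, valid inequalities

## 1. Introduction

Operators of energy systems must often commit to decisions before supply and demand are known, with only historical samples to guide them. Distributionally robust chance constraints address this by limiting the probability of failure under every distribution close to the data. The resulting model is

$$
\min_{x\in\mathcal X}\ c(x)\quad\text{s.t.}\quad \sup_{\mathbb P\in\mathcal F_N(\theta)}\mathbb P[\xi\notin\mathcal S(x)]\le\epsilon. \tag{1}
$$

Here $\mathcal X\subseteq\mathbb R^L$, and $\mathcal F_N(\theta)$ is the 1-Wasserstein ball of radius $\theta$, for a norm $\|\cdot\|$, around the empirical distribution of $\xi_1,\dots,\xi_N\in\mathbb R^K$. Writing $[n]=\{1,\dots,n\}$, the safety set under right-hand-side uncertainty is

$$
\mathcal S(x)=\{\xi \mid a_p^\top x\le b_p^\top\xi+d_p,\ p\in[P]\}.
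$$

Xie (2021) and Chen et al. (2024) reformulated (1) as a mixed-integer program, which Ho-Nguyen et al. (2022) strengthened with quantile inequalities. Chen et al. (2023) studied the inner-approximation LA. Zhou et al. (2026) obtained SFLA by carrying the quantile inequalities over to LA. Related work treats bilevel transmission planning (Xia et al. 2025), contextual information (Yang et al. 2026), and sequential convex approximation (Wang et al. 2026).

The quantile inequalities restrict the ancillary variables, so they could conceivably exclude decisions that LA accepts. The main theorem of Zhou et al. (2026, Theorem 2) rules this out. Their proof, the only one I know of, adapts Lemma 1 of Ho-Nguyen et al. (2022) and has three stages. First, LA is rewritten as a CVaR constraint (their Lemma 2). Second, a primal-dual optimal pair for the CVaR program shows that the threshold variable can be set to an order statistic of approximate distances (their Lemma 3). Third, this order statistic is compared with the quantile of each constraint. One can shorten the second stage by quoting the description of CVaR minimizers in Rockafellar and Uryasev (2002), but the work then lies in the quoted result.

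The contributions of this note are:

1. It proves the theorem at full strength without these stages. The proof takes the *smallest feasible* threshold and never computes its value. It uses no CVaR representation, duality, or ordering of distances. The only outside fact it needs is that a feasible linear program that is bounded below attains its minimum.
2. The proof works for every quantile rank of at least $\epsilon N$. The risk minimization version of the theorem is therefore a special case. The strengthened exact reformulation also follows, without the lemma of Ho-Nguyen et al. (2022).

Both steps of the proof have precedents. The perturbation step is a form of the slope calculation that places a CVaR minimizer at a quantile (Rockafellar and Uryasev 2002). The pigeonhole step is the usual quantile argument for binary scenario indicators (Luedtke et al. 2010; Ho-Nguyen et al. 2022, Section 3.2). The observation added here is that minimizing the threshold lets that argument run on the continuous slack variables of LA.

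Section 2 recalls the formulations, Section 3 states the results, Section 4 treats a variable risk level, and Section 5 concludes. Results of Zhou et al. (2026) are numbered as in their arXiv version.

## 2. Problem Formulation

As in Zhou et al. (2026), let $\epsilon\in(0,1)$, $\theta>0$, and $b_p\ne0$ for all $p$. For a decision $x$, define the margins

$$
g_{ip}=\frac{b_p^\top\xi_i+d_p-a_p^\top x}{\|b_p\|_*},\qquad i\in[N],\ p\in[P],
$$

where $\|\cdot\|_*$ is the dual norm. Every formulation below has a threshold $s\in\mathbb R$ and slack variables $r\in\mathbb R^N$ subject to

$$
s\ge0,\qquad r\ge0,\qquad \epsilon Ns-\sum_{i\in[N]}r_i\ge\theta N. \tag{2}
$$

These constraints force $s\ge\theta/\epsilon>0$.

### 2.1. Exact Reformulation

Write $t^+=\max\{t,0\}$. The set $\mathcal X_{\rm Exact}$ consists of those $x\in\mathcal X$ for which some $(s,r)$ satisfies (2) and

$$
g_{ip}^+\ge s-r_i,\qquad i\in[N],\ p\in[P]. \tag{3}
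$$

It equals the feasible region of (1) (Chen et al. 2024; Ho-Nguyen et al. 2022, Section 2). This explains the name, but is not used in the proofs.

### 2.2. Convex Inner-Approximation

Fix hyperparameters $\kappa\in[0,1]^N$. The region $\mathcal X_{\rm LA}(\kappa)$ of Chen et al. (2023) consists of those $x\in\mathcal X$ for which some $(s,r)$ satisfies (2) and

$$
\kappa_i g_{ip}\ge s-r_i,\qquad i\in[N],\ p\in[P]. \tag{4}
$$

## 3. Strengthened and Faster Linear Approximation

This section recalls SFLA and states its properties. Appendix A contains the proofs.

### 3.1. Formulation

Fix an integer $k$ with

$$
\epsilon N\le k+1\le N. \tag{5}
$$

Zhou et al. (2026) use $k=\lfloor\epsilon N\rfloor$, which satisfies (5). Let $q_p$ be the $(k+1)$-th smallest of $b_p^\top\xi_1,\dots,b_p^\top\xi_N$, counted with multiplicity, and set

$$
[N]_p=\{i\in[N]\mid b_p^\top\xi_i<q_p\},\qquad \gamma_p=\frac{q_p+d_p-a_p^\top x}{\|b_p\|_*}.
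$$

Thus $g_{ip}\le\gamma_p$ for at least $k+1$ indices $i$, and $g_{ip}\ge\gamma_p$ for every $i\notin[N]_p$. The region $\mathcal X_{\rm SFLA}(\kappa)$ consists of those $x\in\mathcal X$ for which some $(s,r)$ satisfies (2) and

$$
\kappa_i g_{ip}\ge s-r_i,\qquad i\in[N]_p,\ p\in[P], \tag{6a}
$$

$$
\gamma_p\ge s,\qquad p\in[P]. \tag{6b}
$$

The $NP$ constraints in (4) are thereby replaced with at most $(k+1)P$ constraints.

### 3.2. Safety and No Extra Conservativeness

For $k=\lfloor\epsilon N\rfloor$, all statements in this subsection are due to Zhou et al. (2026). The first says that SFLA is safe.

**Theorem 1.** *For every $\kappa\in[0,1]^N$, $\mathcal X_{\rm SFLA}(\kappa)\subseteq\mathcal X_{\rm Exact}$.*

The second is the main theorem.

**Theorem 2.** *For every $\kappa\in[0,1]^N$, $\mathcal X_{\rm LA}(\kappa)\subseteq\mathcal X_{\rm SFLA}(\kappa)$.*

The proof shows why the inequalities (6b) are harmless: for each $x$, any solution of LA with least $s$ already satisfies them.

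With unit hyperparameters, the inclusion is an equality.

**Corollary 1.** $\mathcal X_{\rm SFLA}(\mathbf 1)=\mathcal X_{\rm LA}(\mathbf 1)$.

Theorem 2 also yields two exactness results, namely Corollary 4 and Proposition 1 of Zhou et al. (2026).

**Corollary 2.** *For $x\in\mathcal X$, the following are equivalent:*

- *(i) $x\in\mathcal X_{\rm Exact}$.*
- *(ii) $x\in\mathcal X_{\rm SFLA}(\kappa)$ for some $\kappa\in[0,1]^N$.*
- *(iii) Some $(s,r)$ satisfies (2), (6b), and $g_{ip}^+\ge s-r_i$ for all $p\in[P]$ and $i\in[N]_p$.*

Corollary 2 of that paper, a comparison with equally weighted worst-case CVaR, is omitted because it can fail when the norms $\|b_p\|_*$ differ. Appendix B gives an example. The theorems above are unaffected.

## 4. Robustness Maximization

In the risk minimization model of Zhou et al. (2026), $\epsilon$ is a decision variable in $[0,\epsilon_{\max}]$. SFLA is then built from the fixed integer $k'=\lfloor\epsilon_{\max}N\rfloor$, where $\epsilon_{\max}<1$ so that the $(k'+1)$-th smallest sample value exists. Let $\mathcal X'_{\rm LA}(\kappa)$ and $\mathcal X'_{\rm SFLA}(\kappa)$ be the sets of decisions that are feasible for the respective formulations for some such $\epsilon$. Their Corollary 7 reads as follows.

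**Corollary 3.** *For every $\kappa\in[0,1]^N$, $\mathcal X'_{\rm LA}(\kappa)\subseteq\mathcal X'_{\rm SFLA}(\kappa)$.*

Indeed, any feasible $\epsilon$ is positive by (2) and satisfies $\epsilon N\le k'+1\le N$. Theorem 2 therefore applies with this $\epsilon$ and $k=k'$.

## 5. Conclusion

SFLA retains every decision of LA for a counting reason. At the least feasible threshold, fewer than $\epsilon N$ samples have positive slack. For each constraint, one of its $k+1$ worst samples therefore has zero slack, and the LA inequality for that sample implies the quantile inequality.

## Appendix A. Proofs

### Proof of Theorem 1

Let $(s,r)$ satisfy (2), (6a), and (6b). If $i\in[N]_p$, then $s-r_i\le\kappa_i g_{ip}\le g_{ip}^+$. If $i\notin[N]_p$, then

$$
s-r_i\le s\le\gamma_p\le g_{ip}. \tag{7}
$$

In both cases (3) holds. ∎

### Proof of Theorem 2

Fix $x\in\mathcal X_{\rm LA}(\kappa)$. Among the pairs $(s,r)$ satisfying (2) and (4), choose one with least $s$. It exists because this is a feasible linear program that is bounded below, and $s>0$ by (2). Let $m$ be the number of positive entries of $r$. If $m\ge\epsilon N$, subtract a sufficiently small $\delta>0$ from $s$ and from each positive $r_i$. All variables stay nonnegative, no difference $s-r_i$ increases, and $\epsilon Ns-\sum_i r_i$ changes by $(m-\epsilon N)\delta\ge0$. So (2) and (4) still hold, contradicting the minimality of $s$. Hence $m<\epsilon N\le k+1$.

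Now fix $p$. At least $k+1$ indices $i$ satisfy $g_{ip}\le\gamma_p$, so one of them has $r_i=0$. For this index, (4) gives $\kappa_i g_{ip}\ge s>0$. In particular $g_{ip}>0$, and so

$$
s\le\kappa_i g_{ip}\le g_{ip}\le\gamma_p .
$$

This is (6b). The constraints (6a) are among those in (4), so $x\in\mathcal X_{\rm SFLA}(\kappa)$. ∎

### Proof of Corollary 1

For $\kappa=\mathbf 1$, (6a) and (7) together give (4). Theorem 2 supplies the opposite inclusion. ∎

### Proof of Corollary 2

Suppose (i) holds, and let $(s,r)$ satisfy (2) and (3). Set $\kappa_i=1$ if $g_{ip}\ge0$ for all $p$, and $\kappa_i=0$ otherwise. In the first case, $\kappa_i g_{ip}=g_{ip}^+\ge s-r_i$ for all $p$. In the second, applying (3) to a negative margin gives $s-r_i\le0=\kappa_i g_{ip}$ for all $p$. Thus $x\in\mathcal X_{\rm LA}(\kappa)$, as in Chen et al. (2023, Proposition 9), and Theorem 2 gives (ii).

Next, (ii) implies (iii) because $\kappa_i g_{ip}\le g_{ip}^+$. Finally, (iii) implies (i) by (7), which uses only $r\ge0$ and (6b). ∎

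## Appendix B. Supplemental Example

The worst-case CVaR approximation with weights $w$ accepts $x$ if there are $\alpha\in\mathbb R_+^N$ and $\beta,\tau\in\mathbb R$ such that, for all $i$ and $p$,

$$
\tau+\frac1\epsilon\Big(\theta\beta+\frac1N\sum_{j\in[N]}\alpha_j\Big)\le0,\qquad \alpha_i\ge-w_p\|b_p\|_*\,g_{ip}-\tau,\qquad \beta\ge w_p\|b_p\|_* .
$$

Corollary 2 of Zhou et al. (2026) asserts that, for $w_p=1/P$, every such $x$ lies in $\mathcal X_{\rm SFLA}(\mathbf 1)$. Its proof uses $\lambda g_{ip}\le g_{ip}$ for $\lambda\in(0,1]$, which fails when $g_{ip}<0$ and $\lambda<1$.

For a counterexample, take $\mathcal X=\{0\}$, $K=1$ with the absolute value, $\epsilon=1/2$, $\theta=1/8$, and the four samples $-2,4,4,4$. Let $P=2$, with $(b_1,d_1)=(1,0)$ and $(b_2,d_2)=(-4,20)$. The margins are

$$
(g_{i1})_i=(-2,4,4,4),\qquad (g_{i2})_i=(7,1,1,1).
$$

With $w=(1/2,1/2)$, the values $\alpha=(3,0,0,0)$, $\beta=2$, and $\tau=-2$ satisfy the worst-case CVaR constraints. However, (4) with $\kappa=\mathbf 1$ requires $r_1\ge s+2$ and $r_2\ge s-1$. Together with $r\ge0$, this gives $\epsilon Ns-\sum_i r_i\le-1$, which violates (2). Hence $0\notin\mathcal X_{\rm LA}(\mathbf 1)=\mathcal X_{\rm SFLA}(\mathbf 1)$.
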